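\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\one}{\mathbf{1}}

\title{A Simple Combinatorial Algorithm for\\ General Linear Arrow-Debreu Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chaudhury and Mehlhorn: a combinatorial
algorithm finds an exact equilibrium of an irreducible linear Arrow-Debreu
market, in which agents may own arbitrary bundles, with $O((n+m)^6L)$ arithmetic
operations and in time $O((n+m)^7L^3)$. Here there are $n$ agents and $m$ goods,
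the utilities and endowments are nonnegative integers bounded by $U$ and $W$, and
$L=\log((n+m)UW)$. Our algorithm computes no maximum or balanced flows and does
not perturb the utilities. Spending is an explicit function of the prices, all
iterations are of one kind, and one potential inequality bounds their number.
The algorithm works with integers of $O((n+m)L)$ bits, so its running time is in
fact $O((n+m)^7L^2\log((n+m)L))$.
\end{abstract}

\section{Introduction}

A linear Arrow-Debreu market consists of $n$ agents, forming a set $B$, and $m$
divisible goods, forming a set $G$. Agent $b$ is endowed with $w_{bg}$ units of
good $g$ and values each unit of it at $u_{bg}$. These numbers are nonnegative
integers. We let $W\ge1$ and $U\ge 1$ be the largest endowment and the largest
utility, and we put $N=n+m$ and $L=\log_2(NUW)$.

An \emph{equilibrium} consists of prices $p_g>0$ and payments $f_{bg}\ge0$ with
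the following properties.\smallskip
\begin{compactenum}[\hspace{\parindent}a)]
\item $\sum_b f_{bg}=\sum_b w_{bg}p_g$ for each good $g$. \hfill (goods sell out)
\item $\sum_g f_{bg}=\sum_g w_{bg}p_g$ for each agent $b$. \hfill (budgets are used up)
\item If $f_{bg}>0$, then $u_{bg}/p_g\ge u_{bh}/p_h$ for each good $h$.
      \hfill (purchases are optimal)
\end{compactenum}\smallskip

We say that $b$ \emph{likes} $g$ if $u_{bg}>0$. As in~\cite{CM}, we assume that
the market is \emph{irreducible}: each good is liked by someone, and each
nonempty proper subset of $B$ contains an agent who likes a good that is at least
partly owned outside the subset. Goods that nobody owns are set aside until the
proof of Theorem~\ref{thm:main}. The \emph{market graph} has node set
$V=B\cup G$, a \emph{spending arc} $(b,g)$ whenever $u_{bg}>0$, and an
\emph{income arc} $(g,b)$ whenever $w_{bg}>0$. By irreducibility all agents can
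reach one another, and every good has an entering and a leaving arc. So the
market graph is strongly connected.

The model goes back to Walras, and a general existence theorem is due to Arrow
and Debreu~\cite{AD}. For linear utilities, Eaves~\cite{Eaves} found a finite
algorithm. Polynomial time was reached by Jain~\cite{Jain} with the ellipsoid
method and by Ye~\cite{Ye} with an interior point method.

Duan and Mehlhorn~\cite{DM} obtained the first combinatorial polynomial
algorithm, using the balanced flows of~\cite{DPSV}, and Duan, Garg and
Mehlhorn~\cite{DGM} lowered its cost to $O(n^6\log(nU))$ arithmetic operations.
Both papers let each agent own exactly one good. The usual reduction to that case
creates up to $nm$ agents. Chaudhury and Mehlhorn~\cite{CM} avoided the reduction
and solved the general problem with $O(N^6L)$ operations and in time $O(N^7L^3)$.
Their proof distinguishes five types of agents and three kinds of iterations. It
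also perturbs the utilities to keep the equality network acyclic, and it needs a
separate scheme to keep the numbers short. The strongly polynomial algorithm of
Garg and V\'egh~\cite{GV} calls a variant of~\cite{DM} as a subroutine. Its bound
is independent of $U$ and $W$ but has a higher degree in $N$.

\paragraph*{Our Contribution:}
We prove both upper bounds of~\cite{CM}, under the same assumptions, with a much
simpler algorithm and analysis (Theorem~\ref{thm:main}). Two changes make this
possible.

First, agents get prices too, and the flow on each arc is a fixed piecewise
linear function of the prices of its two ends. The state of the algorithm is then
just a vector of integers. An iteration sorts the nodes by surplus and multiplies
the prices of those above a gap by a common factor. There is no equality network
to maintain, so degeneracy does not matter and prices can simply be rounded up.

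Second, we measure progress by a rank-weighted sum of the surpluses in place of
their Euclidean norm. When $k$ prices are raised, the possible growth of this sum
is proportional to $k$, and so is the growth of the logarithm of the product of
the prices. The two cancel, which removes the case analysis.

The only outside algorithmic results we use are linear-time selection and fast
integer arithmetic. We do not revisit the hard instances for~\cite{DM,DGM} that
form the second part of~\cite{CM}.

\paragraph*{Ideas Taken from Earlier Work:}
Raising prices above a gap in the sorted surpluses, and bounding prices through
the ratios of consecutive ones, come from~\cite{DM}. A gap rule was used earlier
for matrix scaling in~\cite{LSW}. The closest relative of our main loop is the
algorithm of Bei, Garg and Hoefer~\cite{BGH} for gross-substitutes markets with
continuous demand. The sign conditions in Lemma~\ref{lem:effect}(a) and the
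invariant in Lemma~\ref{lem:prices} have counterparts there. Linear demand is
discontinuous, and for it they return to balanced flows.

That the size of the raised set can save a factor $N$ was discovered
in~\cite{DGM}, and dividing the surplus by the geometric mean of the prices is
taken from~\cite{GV}. Prices for agents occur as variables in convex programs
such as~\cite{DGV}, and our spending rule comes from the classical quadratic
penalty for their constraints. The rank-weighted sum is Gini's mean difference up
to normalization; its behavior under transfers from rich to poor is
classical~\cite{Dalton}. The final step is the standard rounding of a nearly
feasible point to a basic solution, as in~\cite[Section~8.7]{PS}. What we add is
the combination of the penalty rule with this potential.

\section{Computing an equilibrium of the general linear market}

We use the integer parameters
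\[
  C=N^2UW,\qquad Q=C^N,\qquad K=Q^4,\qquad P=Q^9 .
\]
Since $N\ge2$, we have $C\ge4$ and $Q\ge C^2$. Also $\log Q=O(NL)$. We call an
integer \emph{short} if it has $O(\log Q)$ bits. An \emph{operation} is an
addition, subtraction, multiplication, comparison or division with remainder of
short integers. Fractions are stored as pairs of integers.

\subsection{The Algorithm}

Algorithm~\ref{alg} is the whole procedure. We explain its ingredients in turn.

\begin{algorithm}[t]
\caption{Equilibrium of an irreducible linear Arrow-Debreu market}\label{alg}
\begin{algorithmic}[1]
\State $p_v\gets P$ for all $v\in V$.
\While{$\rho:=\max_v r_v(p)>Q^6$}
  \State Put $\gamma=\rho/N$ and sort the nodes by decreasing surplus.
  \State Let $S$ be the set of nodes before the first gap of size at least $\gamma$.
  \State Find $x\in(1,5/4]$ with $x\,r_S(p)-r_S(p[x])=\gamma/2$.
  \State $p_v\gets\lceil xp_v\rceil$ for all $v\in S$.
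\EndWhile
\State Extract an equilibrium from $p$ as in Lemma~\ref{lem:extract}.
\end{algorithmic}
\end{algorithm}

\paragraph*{Prices and Flow:}
Every node $v\in V$ has a price $p_v$. For an agent, $p_b$ is what she offers per
unit of utility, so that $u_{bg}p_b$ is her bid for good $g$. The prices
determine the flow of money:
\[
  w_{bg}\,p_g \quad\text{on the income arc }(g,b),\qquad
  K\max(0,\,u_{bg}p_b-p_g)\quad\text{on the spending arc }(b,g).
\]
Because $K$ is large, a bid can exceed a price only slightly unless the flow is
huge.

\paragraph*{Surpluses:}
The \emph{surplus} $r_v(p)$ of a node is its inflow minus its outflow. It may be
negative. For $S\subseteq V$, the sum $r_S(p)=\sum_{v\in S}r_v(p)$ is the flow
entering $S$ minus the flow leaving $S$. In particular $r_V(p)=0$.

\begin{observation}\label{obs}
Let $p,p'\ge0$ be price vectors and $v$ a node.
\begin{compactenum}[(a)]
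\item $r_v(xp)=x\,r_v(p)$ for all $x\ge0$.
\item If $p'\ge p$ and $p'_v=p_v$, then $r_v(p')\ge r_v(p)$.
\item $\abs{r_v(p')-r_v(p)}\le KC\norm{p'-p}_\infty$.
\end{compactenum}
\end{observation}

\begin{proof}
The flow on an arc is homogeneous of degree one, nondecreasing in the price of
the tail, and nonincreasing in the price of the head. This gives (a) and (b).
Part (c) follows from $(N-1)(K(U+1)+W)\le3(N-1)KUW\le KC$.
\end{proof}

\paragraph*{The Set $S$:}
Let $\rho>0$ be the largest surplus and $\gamma=\rho/N$. The smallest surplus is
negative, so one of the $N-1$ gaps in the sorted list has size at least $\gamma$.
The set $S$ consists of the nodes before the first such gap. At most $N-2$ gaps
come earlier, each smaller than $\gamma$. Therefore
\begin{equation}\label{eq:gap}
  r_v(p)\ge2\gamma\quad\text{and}\quad r_v(p)\ge r_{v'}(p)+\gamma
  \qquad\text{for all }v\in S,\ v'\notin S .
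\end{equation}

\paragraph*{The Factor $x$:}
Let $p[x]$ arise from $p$ by multiplying the prices in $S$ by $x$. If all prices
were multiplied by $x$, the surplus of $S$ would become $x\,r_S(p)$. We choose $x$
so that the actual surplus falls short of this by half the guaranteed gap.

\begin{lemma}\label{lem:factor}
The function $h(x)=x\,r_S(p)-r_S(p[x])$ takes the value $\gamma/2$ in $(1,5/4]$.
If the prices are short integers, such an $x$ can be found with $O(N^2)$
operations.
\end{lemma}

\begin{proof}
For $x\ge1$, Observation~\ref{obs}(b) shows that no surplus outside $S$ is smaller
at $p[x]$ than at $p$. Hence $r_S(p[x])\le r_S(p)$, and
$h(x)\ge(x-1)r_S(p)\ge2\gamma(x-1)$. Thus $h(1)=0$ and $h(5/4)\ge\gamma/2$, and
$h$ is continuous.

The function $h$ is an affine function plus at most $nm$ terms
$\pm\max(0,\alpha x+\beta)$, one for each spending arc with exactly one end in
$S$. All coefficients are short integers. Keep an interval $[x_0,x_1]$ with
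$h(x_0)<\gamma/2\le h(x_1)$, starting from $[1,5/4]$. In each round, absorb into
the affine part all terms with no breakpoint in $(x_0,x_1)$. Then evaluate $h$ at
the median of the remaining breakpoints and make that point the new $x_0$ or
$x_1$. A median can be found with a linear number of comparisons~\cite{BFPRT},
and each round at least halves the number of terms. After $O(nm)$ operations in
total, $h$ is affine on the interval, and we solve for $x$.
\end{proof}

\subsection{Analysis of the Algorithm}

For a fixed iteration, we write $r=r(p)$ for the surplus vector at its start,
$r'=r(p[x])$ for the vector before rounding, and $r''$ for the vector after
rounding.

\begin{lemma}\label{lem:effect}
The following hold in every iteration.
\begin{compactenum}[(a)]
\item For $v\in S$ we have $r'_v=xr_v-d_v$, where $d_v\ge0$ and
      $\sum_{v\in S}d_v=\gamma/2$. In particular $r'_v\ge r_v-\gamma/2$.
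      For $v\notin S$ we have $r_v\le r'_v\le r_v+\gamma/2$.
\item $\norm{r''-r'}_\infty\le\gamma/(4N^2)$.
\end{compactenum}
\end{lemma}

\begin{proof}
(a) We have $p\le p[x]\le xp$, with equality on the left outside $S$ and on the
right inside $S$. By Observation~\ref{obs}(a,b), $r'_v\ge r_v$ outside $S$ and
$r'_v\le xr_v$ inside $S$. The $d_v$ add up to $h(x)=\gamma/2$. The nodes outside
$S$ gain $r_S-r'_S\le xr_S-r'_S=\gamma/2$ in total.

(b) Rounding moves each price by at most $1$, and hence each surplus by at most
$KC$. Since $\rho>KQ^2$ and $Q^2\ge C^4\ge4N^3C$, we have $\gamma>4N^2KC$.
\end{proof}

\subsubsection{Prices Stay Bounded}

\begin{lemma}\label{lem:prices}
Throughout the algorithm, $P\le p_v\le C^{N-1}P$ for every node $v$.
\end{lemma}

\begin{proof}
Prices never fall. We claim that every node with $p_v>P$ has positive surplus.
Indeed, a node of $S$ ends the iteration with surplus at least
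$2\gamma-\gamma/2-\gamma/(4N^2)>0$, by \eqref{eq:gap} and Lemma~\ref{lem:effect}.
A node outside $S$ keeps its price and loses no surplus, by
Observation~\ref{obs}(b). As the surpluses add up to zero, the smallest price is
always $P$.

It remains to show that consecutive price values $\alpha<\beta$ satisfy
$\beta\le C\alpha$. Suppose not, and let $T=\{v:p_v\ge\beta\}$. By the claim,
$r_T(p)>0$. Spending arcs into $T$ carry nothing, because $U\alpha<\beta$. Income
arcs into $T$ carry at most $nmW\alpha$ in total. By strong connectivity some arc
leaves $T$. Whichever kind it is, it carries at least
$\beta-\alpha>(C-1)\alpha\ge nmW\alpha$. So $r_T(p)<0$, a contradiction.
\end{proof}

\subsubsection{Counting the Iterations}

A \emph{ranking} is a bijection $\sigma:V\to\{1,\dots,N\}$. For a vector $r$ whose
entries add up to zero, define
\[
  \Phi(r)=\max_{\sigma}\sum_{v\in V}\sigma(v)\,r_v .
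\]
The maximum is attained by any ranking that orders the nodes by increasing $r_v$.
For every nonempty proper subset $S$ of $V$,
\begin{equation}\label{eq:phi}
  \frac N2\,r_S\;\le\;\Phi(r)\;\le\;N^2\max_v r_v .
\end{equation}
The upper bound holds because the ranks add up to at most $N^2$. For the lower
bound, average over all rankings that give $S$ the highest ranks. The mean rank
in $S$ exceeds the mean rank outside $S$ by $N/2$, and $r_{V\setminus S}=-r_S$.

\begin{lemma}\label{lem:progress}
An iteration with $\abs{S}=k$ and factor $x$ satisfies
$\Phi(r'')\le\Phi(r)\cdot x^{4k/N}\cdot e^{-1/(4N^3)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap} and Lemma~\ref{lem:effect}(a), $r'_v\ge r'_{v'}$ for all
$v\in S$ and $v'\notin S$. So some ranking $\sigma$ that attains $\Phi(r')$ gives
$S$ the $k$ highest ranks. Put $\tau(v)=\sigma(v)-(N-k)$. Then $1\le\tau(v)\le k$
on $S$, and $\tau(v)\le0$ outside $S$. Since $r$ and $r'$ both add up to zero, and
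since $r'_v\ge r_v$ outside $S$,
\[
  \Phi(r')-\Phi(r)\;\le\;\sum_{v\in V}\tau(v)(r'_v-r_v)
  \;\le\;\sum_{v\in S}\tau(v)\bigl((x-1)r_v-d_v\bigr)
  \;\le\;k(x-1)\,r_S-\frac\gamma2 .
\]
Rounding adds at most $N^2\norm{r''-r'}_\infty\le\gamma/4$ to $\Phi$. By
\eqref{eq:phi}, $r_S\le2\Phi(r)/N$ and $\gamma\ge\Phi(r)/N^3$. Hence
\[
  \Phi(r'')\le\Phi(r)\Bigl(1+\frac{2k(x-1)}N-\frac1{4N^3}\Bigr).
\]
Now use $1+y\le e^y$, and $x-1\le2\ln x$ for $x\in[1,5/4]$.
\end{proof}

\begin{lemma}\label{lem:iterations}
The algorithm performs $O(N^4L)$ iterations.
\end{lemma}

\begin{proof}
An iteration multiplies the product of the prices by at least $x^k$. By
Lemma~\ref{lem:progress}, it therefore multiplies
\[
  \Psi=\Phi(r(p))\cdot\prod_{v\in V}(p_v/P)^{-4/N}
\]
by at most $e^{-1/(4N^3)}$. At the start, $\Psi\le N^2KCP\le Q^{14}$ by
\eqref{eq:phi} and Observation~\ref{obs}(c), comparing with the zero price vector.
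Whenever the loop is entered, \eqref{eq:phi} gives $\Phi\ge\rho>1$, and so
$\Psi\ge Q^{-4}$ by Lemma~\ref{lem:prices}. There are thus at most
$1+72N^3\ln Q=O(N^4L)$ iterations.
\end{proof}

\subsubsection{From the Final Prices to an Exact Equilibrium}

\begin{lemma}\label{lem:extract}
An exact equilibrium can be computed from the final prices with $O(N^6)$
operations.
\end{lemma}

\begin{proof}
Let $\tilde p$ and $\tilde f$ be the final prices and the final flow on the
spending arcs, both divided by $P$. Let $A$ be the set of arcs $(b,g)$ with
$\tilde f_{bg}>0$. Consider the following system in the unknowns $p_v$ for
$v\in V$ and $f_{bg}$ for $(b,g)\in A$, with $f_{bg}=0$ outside $A$:
\begin{gather}
  p_v\ge1\ \ (v\in V),\qquad p_g\ge u_{bg}p_b\ \ (b\in B,\ g\in G),\qquad
  u_{bg}p_b\ge p_g\ \ ((b,g)\in A),\label{eq:s1}\\
  \sum_g f_{bg}\ge\sum_g w_{bg}p_g\ \ (b\in B),\qquad
  \sum_b w_{bg}p_g\ge\sum_b f_{bg}\ \ (g\in G),\label{eq:s2}\\
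  f_{bg}\ge0\ \ ((b,g)\in A).\label{eq:s3}
\end{gather}
Every solution is an equilibrium. The two sides of \eqref{eq:s2} have the same
sum over all nodes, so equality holds throughout, which is a) and b). If
$f_{bg}>0$, then \eqref{eq:s1} gives $u_{bg}/p_g=1/p_b\ge u_{bh}/p_h$ for every
good $h$, which is c).

Write the system as $Mz\ge c$ with $M$ and $c$ integral. It has $O(N^2)$ rows and
$d\le N+nm<N^2$ unknowns. A nonsingular submatrix of $M$ uses at most $N$ rows of
\eqref{eq:s1}, since these involve only $N$ unknowns, and at most $N$ rows of
\eqref{eq:s2}. Each of those rows has $\ell_1$-norm at most $C$, and the rows of
\eqref{eq:s3} are unit vectors. So every subdeterminant of $M$ has absolute value
at most $C^{2N}=Q^2$.

\smallskip\noindent\emph{A nearly feasible point.}
Put $\varepsilon=Q^{-3}$. We claim that $\tilde z=(\tilde p,\tilde f)$ satisfies
$M\tilde z\ge c-\varepsilon\one$. For \eqref{eq:s2} this is the stopping rule,
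which says $r_v(\tilde p)\le Q^6/P=\varepsilon$. By Lemma~\ref{lem:prices}, the
inflow of a good is then at most $nWC^{N-1}+\varepsilon\le Q$. Hence
$u_{bg}\tilde p_b-\tilde p_g\le Q/K=\varepsilon$ for all $b$ and $g$. The other
inequalities hold exactly.

\smallskip\noindent\emph{Moving to a vertex.}
We move $z$ inside the polyhedron $Mz\ge c-\varepsilon\one$, keeping $d$
independent equations that determine it. Initially these are $z_s=\tilde z_s$ for
$s=1,\dots,d$. In step $s$ we drop the equation $z_s=\tilde z_s$. The others
define a line on which $z_s$ is not constant. We follow it in the direction of
decreasing $z_s$ until an inequality blocks us, possibly at once. This happens
because every unknown has a lower bound. The blocking row is not constant on the
line, so it is independent of the other $d-1$ rows, and we add it as an equation.
After $d$ steps, $z=M_I^{-1}(c_I-\varepsilon\one)$ for a set $I$ of $d$ rows of
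$M$.

\smallskip\noindent\emph{The exact solution.}
We output $z^*=M_I^{-1}c_I=z+\varepsilon M_I^{-1}\one$. Let $D=\abs{\det M_I}$,
and let $a$ be any row of $M$, with right-hand side $c_a$. By Cramer's rule,
$Dz^*$ is integral and the $d$ entries of $DaM_I^{-1}$ have absolute value at most
$Q^2$. So $D(az^*-c_a)$ is an integer, and
\[
  D(az^*-c_a)=D(az-c_a)+\varepsilon\,DaM_I^{-1}\one
  \;\ge\;-\varepsilon(d+1)Q^2\;>\;-1,
\]
because $d+1\le N^2<Q$. Thus $az^*\ge c_a$, and $z^*$ solves the system.

\smallskip\noindent\emph{Cost.}
As $M$ contains all unit rows, the current equations always have $d$ rows of $M$
as their coefficient matrix. We keep its determinant $\delta$ and its adjugate
$J$, which consist of short integers. The line in step $s$ is parallel to the
column $J_s$. When row $s$ is replaced by $a$, the determinant becomes
$\delta'=aJ_s$, the column $J_s$ stays, and every other column $J_t$ becomes
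$(\delta'J_t-(aJ_t)J_s)/\delta$, an exact division. All right-hand sides are short
integers divided by $P$. So each of the $d$ steps, including the search for the
blocking row, takes $O(N^4)$ operations.
\end{proof}

\subsection{Summary}

\begin{theorem}\label{thm:main}
Consider an irreducible linear Arrow-Debreu market with $n$ agents, $m$ goods,
nonnegative integral utilities at most $U$, and nonnegative integral endowments at
most $W$, not all zero. Let $N=n+m$ and $L=\log_2(NUW)$. Algorithm~\ref{alg}
computes an exact equilibrium with $O(N^6L)$ arithmetic operations on integers of
$O(NL)$ bits. Its running time is $O(N^7L^2\log(NL))$, and in particular
$O(N^7L^3)$.
\end{theorem}

\begin{proof}
Remove the goods that nobody owns; the market stays irreducible. By
Lemma~\ref{lem:prices}, all prices, flows and surpluses in the main loop are short
integers. Computing the surpluses, sorting them and finding $x$ takes $O(N^2)$
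operations (Lemma~\ref{lem:factor}). There are $O(N^4L)$ iterations
(Lemma~\ref{lem:iterations}), and the extraction takes $O(N^6)$ operations
(Lemma~\ref{lem:extract}). Finally, give each removed good the price
$U\max_b p_b$, where the $p_b$ are the agents' prices in the extracted solution.
This preserves a), b) and c).

Integers of $\ell$ bits can be multiplied in time $O(\ell\log\ell)$~\cite{HvdH},
and divided with remainder within the same bound~\cite{BZ}. Taking $\ell=O(NL)$
gives the running time, and $\log(NL)=O(L)$.
\end{proof}

The rounding in line~6 serves only to keep the numbers short. The analysis uses
nothing about the new price except that it lies in $[xp_v,xp_v+1]$. If one counts
exact rational operations and does not allow rounding, the ceiling can be omitted
and the count remains $O(N^6L)$.

\end{document}
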